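# Quickest Detection of Periodic Deviations With a Wandering Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of change detection in periodic data assumes that a deviation returns at the same place in every cycle. Here its phase performs a random walk, as it does when timing errors accumulate. A recursive algorithm is shown to be asymptotically minimax, and the information number that governs its delay is computed. For gamma observations with random slips, this number is found in closed form for every period, slip probability and signal strength. For weak deviations with short-range correlation, one explicit formula is shown to hold for general observation and jitter laws, uniformly in the period. For long periods, the information per cycle falls from $\chi^2/2$ to $\chi^4/(12\sigma^2)$, where $\chi$ is the size of a single-slot deviation and $\sigma^2$ is the jitter variance.

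## 1. Introduction

In quickest change detection, the law of a data stream switches at an unknown time. The task is to raise an alarm soon afterwards while keeping false alarms rare [1], [2], [3]. Banerjee, Gurram and Whipps [4] posed this problem for independent and periodically identically distributed (i.p.i.d.) data. They showed that if the mean time to false alarm must be at least $\beta$, the best delay is asymptotic to $T\log\beta/J$. Here $T$ is the period and $J$ is the sum of the Kullback–Leibler divergences over the slots of one cycle. Later work treats Bayesian criteria [5] and deviations in a fixed but unknown set of slots [6].

Recurring anomalies seldom keep exact time. A heartbeat, or an impact from a damaged bearing [7], is timed from the previous one, so timing errors accumulate. A weak deviation of this kind cannot be located within one cycle, and averaging over many cycles smears it out. We ask how much information is left.

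The post-change data now form a hidden Markov model. The delay in such models is governed by a Kullback–Leibler rate [8]. That rate is an integral against the stationary law of the filter, known as the Blackwell measure [9], and it is usually evaluated numerically even for two states [10].

We find both the measure and the rate exactly for a family with any number $T$ of states. From this we deduce that weak deviations obey the universal law $J\sim J^*$, where

$$
J^*=\frac{\chi^4}{12\sigma^2}+\frac{\chi^2}{2T\,\Phi(T\chi^2/\sigma^2)},\qquad \Phi(L)=\int_0^1e^{Lu(1-u)/2}\,du. \tag{1}
$$

Here $\sigma^2$ is the jitter variance per cycle and $\chi$ is the size of the deviation, defined in Section 5.

The closest earlier work falls into two groups. The first concerns a random path hidden in noise. Arias-Castro, Candès, Helgason and Zeitouni [11] showed that a Gaussian shift $\delta$ along such a path is detectable after order $\delta^{-4}$ steps, and observed that the likelihood ratio is a directed polymer partition function. Kim and Lamacraft [12] study the tracking problem. Gerbino, Giachetti, Le Doussal and De Luca [13] note that it can produce the log-gamma polymer, and study the posterior entropy on the line by the replica method.

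The second group concerns the polymer itself. Its invariant laws [14], [15] and free energy [16], [17] are known in several cases. In our terms these results describe the *pre-change* law, which does not govern the delay. The constant $1/12$ in (1) is the slope at $n=1$ of the moment exponent $(n^3-n)/24$ of the continuum polymer on the line [18], [19]. To our knowledge, the post-change Blackwell measure, the exact rate, the period dependence in (1) and its universality are new.

## 2. Model to Capture a Wandering Phase

Fix $T\ge2$. If $n=(k-1)T+i$ with $1\le i\le T$, we say that time $n$ is slot $i$ of cycle $k$. A process is i.p.i.d. with law $(f_1,\dots,f_T)$ if its terms are independent and those in slot $i$ have density $f_i$.

**Definition 1.** Let $S_k=S_0+\Delta_1+\dots+\Delta_k$, where the steps are i.i.d. copies of an integer random variable $\Delta$, independent of $S_0$. For each $s\in\mathbb Z_T$, let $(g_1^{(s)},\dots,g_T^{(s)})$ be densities. A process is *i.p.i.d. with a wandering phase* if, given $\{S_k\}$, its terms are independent and slot $i$ of cycle $k$ has density $g_i^{(S_k)}$.

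Phases are read modulo $T$ unless stated otherwise. They are not observed, and the law of $S_0$ is arbitrary. For $\Delta=0$ this is the model of [4, Section 4] with $T$ candidate laws.

Under $\mathsf P_\nu$, the observations are independent given the phases, and

$$
X_n\sim f_i\ \ (n<\nu),\qquad X_n\sim g_i^{(S_k)}\ \ (n\ge\nu).
$$

Under $\mathsf P_\infty$ there is no change. We assume $g_i^{(s)}\ll f_i$ and put

$$
\Lambda_k(s)=\prod_{i=1}^T\frac{g_i^{(s)}}{f_i}\big(X_{(k-1)T+i}\big),\qquad w_k(y)=\mathsf P(S_k-S_0\equiv y \bmod T).
$$

Throughout, $\mathsf E_\infty\Lambda_1(s)^2<\infty$, and the walk on $\mathbb Z_T$ is irreducible and aperiodic.

Section 3 reduces the detection problem to an information number. Section 4 computes it exactly in a parametric model, and Section 5 treats general weak deviations. All proofs are in Section 7.

## 3. A Change Detection Theory for Wandering Deviations

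The delay metrics of Pollak and Lorden are

$$
\mathrm{CADD}(\tau)=\sup_\nu\mathsf E_\nu[\tau-\nu\mid\tau\ge\nu],\qquad
\mathrm{WADD}(\tau)=\sup_\nu\operatorname{ess\,sup}\mathsf E_\nu[(\tau-\nu)^+\mid X_1,\dots,X_{\nu-1}].
$$

They satisfy $\mathrm{CADD}\le\mathrm{WADD}$. Each is to be minimized subject to $\mathsf E_\infty\tau\ge\beta$. Define

$$
Z_n^s(y)=\sum_{y_0=s,\ y_1,\dots,y_{n-1},\ y_n=y}\ \prod_{k=1}^nw_1(y_k-y_{k-1})\Lambda_k(y_k),\qquad Z_n^s=\sum_yZ_n^s(y).
$$

If $S_0\sim\mu$, the likelihood ratio of $n$ post-change cycles is $Z_n^\mu=\sum_s\mu(s)Z_n^s$. The corresponding divergence is

$$
D_n(\mu)=\mathsf E_\infty[Z_n^\mu\log Z_n^\mu].
$$

We write $D_n(s)$ when $\mu$ is the point mass at $s$.

Let $Z^s_{j,k}(y)$ be $Z^s_{k-j}(y)$ computed from cycles $j+1,\dots,k$. We use the Shiryaev–Roberts-type rule

$$
R_k(y)=\sum_{j=0}^{k-1}\sum_sZ_{j,k}^s(y),\qquad \tau_\beta=T\inf\Big\{k\ge1:\sum_yR_k(y)\ge\beta\Big\}.
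$$

**Lemma 1.** *The rule satisfies $\mathsf E_\infty\tau_\beta\ge\beta$. Its $T$ statistics obey the recursion*

$$
R_k(y)=\Lambda_k(y)\Big(1+\sum_xR_{k-1}(x)w_1(y-x)\Big),\qquad R_0=0.
$$

Let $\mathcal D(\beta)$ denote any of four quantities: the two constrained infima, $\mathrm{CADD}(\tau_\beta)$, and $\mathrm{WADD}(\tau_\beta)$. An asymptotic formula for $\mathcal D(\beta)$ thus gives both a lower bound for all rules and the optimality of $\tau_\beta$.

**Theorem 3.1.** *The limit $J=\lim_nD_n(s)/n$ exists and does not depend on $s$. If $J>0$, then $\mathcal D(\beta)\sim T\log\beta/J$ as $\beta\to\infty$.*

This theorem is of a familiar type [3], [8]. We prove it in a form that also allows the model to vary with $\beta$. The main problem is to evaluate $J$.

## 4. Detection in an Exactly Solvable Parametric Model

In the *gamma model*, $f_i$ is a gamma density with shape $a+1$, where $a>1$. Its scale may depend arbitrarily on the slot $i$. The deviation lowers the shape to $a$ in slot $s$ and leaves the other slots alone. In each cycle, the phase slips forward by one slot with probability $p\in(0,1)$ and stays with probability $q=1-p$.

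Let $\psi$ be the digamma function and put

$$
\eta(x)=\log x-\psi(x)-\frac1{2x}.
$$

This function is positive, with $\eta(x)\sim1/(2x)$ at zero and $\eta(x)\sim1/(12x^2)$ at infinity. Let $A_T(a)$ be the total variation distance between the product laws $\mathrm{Beta}(pa+1,qa)^{\otimes T}$ and $\mathrm{Beta}(pa,qa+1)^{\otimes T}$.

**Theorem 4.1.** *Consider the gamma model with any $T$, $a$ and $p$.*

*(i) After the change, the posterior distribution $\pi$ of the current phase has a stationary law proportional to*

$$
\Big(\sum_{i}\frac1{\pi_i}\Big)\prod_{i\in\mathbb Z_T}\Big(q+p\,\frac{\pi_{i-1}}{\pi_i}\Big)^{-(a+1)}\ \frac{d\pi_1\cdots d\pi_{T-1}}{\pi_1\cdots\pi_T}.
$$

*(ii) The information per cycle is*

$$
J=J_\Gamma(a,p,T):=p\,\eta(pa)+q\,\eta(qa)-\frac1T\frac{d}{da}\log A_T(a). \tag{2}
$$

*(iii) We have $J_\Gamma\ge p\,\eta(pa)+q\,\eta(qa)$, with equality in the limit $T\to\infty$.*

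As a check, let $T=2$ and $p=1/2$, so that the phases are independent. Barnes' first lemma, applied to (9) below, gives $A_2(a)=8\Gamma(a)^4/(a\Gamma(2a)\Gamma(a/2)^4)$. Then (2) equals $\log(a/2)+\psi(2a+1)-\psi(a)-\psi(a+1)$, which is the divergence of one cycle computed directly.

## 5. Change Detection With General Weak Deviations

Put $\xi_k(s)=\Lambda_k(s)-1$ and $V(s,s')=\mathsf E_\infty[\xi_1(s)\xi_1(s')]$. Fix $K\ge1$ and consider the following conditions.

* **(A1)** The jitter has variance $\sigma^2>0$, with $\mathsf E|\Delta-\mathsf E\Delta|^3\le K\sigma^2$ and $|\mathsf Ee^{it\Delta}|\le e^{-\sigma^2t^2/K}$ for $|t|\le\pi$.
* **(A2)** $V(s,s')=0$ when $s$ and $s'$ are more than $K$ apart in $\mathbb Z_T$. Also, $\sum_{s'}V(s,s')=\chi^2>0$ for every $s$.
* **(A3)** $\mathsf E_\infty\big(\sum_sc_s\xi_1(s)\big)^4\le K^2\chi^4\big(\sum_sc_s^2\big)^2$ for all real vectors $c$.

Condition (A1) holds, for some $K$, for any step law of span one with three moments. It holds with $K=5$ for all Bernoulli slips, however rare. Condition (A3) holds, for some $K$, if the $\xi_1(s)$ have a bounded range of dependence and fourth moments $O(\chi^4)$. To see this, split the sum into boundedly many sums of independent terms.

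For a single-slot deviation, $\chi^2$ is the chi-square divergence in that slot. As another example, take Gaussian data with periodic mean and variance, or Poisson counts with periodic mean at least one. Let the deviation raise the mean in slot $s+j$ by $\delta h_j$ standard deviations, where $h$ is a fixed finite pulse with $\sum h_j\ne0$. Then (A2) and (A3) hold for small $\delta$, and $\chi^2\sim\delta^2(\sum h_j)^2$.

**Theorem 5.1.** *Take any sequence of models satisfying (A1)–(A3) with the same $K$, with $\chi^2/\sigma^2\to0$ and with arbitrary periods $T$. Then $J/J^*\to1$, where $J^*$ is given by (1). If also $\log\beta/\log(T/\chi^2)\to\infty$, then*

$$
\mathcal D(\beta)\sim\frac{T\log\beta}{J^*}.
$$

The formula has two extremes, separated by the length $\ell=\sigma^2/\chi^2$:

$$
\mathcal D(\beta)\sim\frac{2T^2\log\beta}{\chi^2}\quad(T\ll\ell),\qquad\qquad
\mathcal D(\beta)\sim\frac{12\sigma^2T\log\beta}{\chi^4}\quad(T\gg\ell).
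$$

For a single-slot deviation, these delays are $T$ and $6\ell$ times the fixed-phase delay of [4]. In the pulse example, the delay depends on the area $\sum h_j$ of the pulse, whereas with a fixed phase it depends on the energy $\sum h_j^2$.

For slips, we can also describe the whole transition from a fixed phase to a wandering one.

**Theorem 5.2.** *Suppose that $g_i^{(s)}=f_i$ for $i\ne s$, that $\mathsf E_\infty\xi_1(s)^2=\chi^2$ and $\mathsf E_\infty\xi_1(s)^4\le K\chi^4$ for all $s$, and that $\Delta$ is Bernoulli$(p)$. Then, as $\chi\to0$,*

$$
J\sim J_\Gamma(1+\chi^{-2},p,T),
$$

*uniformly in $T\ge2$, in $p\in(0,1)$ and in the densities.*

The first term of (2) shows this transition. It is asymptotic to the fixed-phase value $\chi^2/2$ when $p\ll\chi^2$, and to $\chi^4/(12p)$ when $p\gg\chi^2$.

## 6. Conclusions and Future Work

We have determined the first-order minimax delay for a periodic deviation with accumulating timing errors. Its constant is exact in the gamma model and universal for weak deviations with short-range correlation. Any fixed amount of jitter changes this constant by a large factor once the deviation is weak enough and the period is long.

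We have assumed that the laws are known and that the baseline keeps exact time. Evaluating $J$ when the baseline also wanders, or when the deviation is correlated over distances comparable to $\ell$, remains open.

## 7. Proofs

Unmarked $\mathsf P$ and $\mathsf E$ refer to the post-change law. We write $\mathcal I$ for mutual information and $H$ for entropy. Let $\pi_n$ be the posterior law of $S_n$ after $n$ cycles. We use two standard identities:

$$
\sum_s\mu(s)D_n(s)-D_n(\mu)=\mathcal I(S_0;X_1,\dots,X_{nT})\in[0,\log T], \tag{3}
$$

$$
D_{n+k}(\mu)=D_n(\mu)+\mathsf E\,D_k(\pi_n). \tag{4}
$$

In particular, $D_n(\mu)$ is nondecreasing in $n$. The function $\phi(x)=(1+x)\log(1+x)-x$ satisfies $0\le\phi(x)\le x^2$ and $|\phi(x)-x^2/2|\le|x|^3$ for $x\ge-1$.

**Proof of Lemma 1.** Splitting off the last step of each path gives the recursion. The term $j=k-1$ contributes $\Lambda_k(y)\sum_sw_1(y-s)=\Lambda_k(y)$. Hence $\sum_yR_k(y)-kT$ is a $\mathsf P_\infty$-martingale, and optional stopping gives $\mathsf E_\infty[\tau_\beta\wedge kT]\ge\beta\,\mathsf P_\infty(\tau_\beta\le kT)$. If $\tau_\beta$ is almost surely finite, let $k\to\infty$. Otherwise its mean is infinite. ∎

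**Lemma 2.** *Take a sequence of models, block lengths $n$ and levels $\beta$. Suppose there are numbers $d$ such that, uniformly in $s$,*

$$
D_n(s)\sim d,\qquad \log\mathsf E_\infty(Z_n^s)^2=O(d),\qquad \log T=o(d),\qquad d+\log n=o(\log\beta).
$$

*Then $\mathcal D(\beta)\sim nT\log\beta/d$.*

*Proof.* Divide post-change data into blocks of $n$ whole cycles. Consider block $j$, with entering phase $s$ and final phase $y$. From its data define

$$
B_j^-=\log Z_n^s(y)\ \le\ B_j=\log Z_n^s\ \le\ B_j^+=\log\sum_{s'}Z_n^{s'}.
$$

Condition on all data and phases before the block. Then $\mathsf EB_j=D_n(s)$, and a change of measure to $\mathsf P_\infty$ gives

$$
\mathsf Ee^{B_j^+-B_j}\le T,\qquad \mathsf Ee^{B_j-B_j^-}\le T,\qquad \mathsf Ee^{-B_j^-}\le T,\qquad \mathsf Ee^{B_j^+}\le Te^{O(d)}.
$$

By Jensen's inequality, the first two bounds show that $B_j^\pm$ have conditional means $(1+o(1))d$. The last two give $\mathsf Ee^{|B_j^\pm|}\le e^{O(d)}$, so the conditional second moments are $O(d^2)$. Fix a small $\epsilon>0$.

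*Lower bound.* We follow Lai's argument [3]. Put $m=\lfloor(1-\epsilon)\log\beta/d\rfloor$ and $M=mnT$, so that $\log M=o(\log\beta)$. If $\mathsf E_\infty\tau\ge\beta$, then some $\nu=jM+1$ has $\mathsf P_\infty(\tau\ge\nu)>0$ and

$$
\mathsf P_\infty(\tau<\nu+M\mid\tau\ge\nu)\le2M/\beta.
$$

Otherwise, summing a geometric series would give $\mathsf E_\infty\tau\le\beta/2$.

Under $\mathsf P_\nu$, the $M$ observations starting at $\nu$ are independent of the earlier ones. Their log likelihood ratio is at most $\sum_{j\le m}B_j^+$. By Chebyshev's inequality for martingales, this sum exceeds $(1-\epsilon/2)\log\beta$ with probability $o(1)$. Therefore

$$
\mathsf P_\nu(\tau<\nu+M\mid\tau\ge\nu)\le2M\beta^{-\epsilon/2}+o(1)=o(1).
$$

Thus $\mathrm{CADD}(\tau)\ge(1-o(1))M$, uniformly in $\tau$.

*Upper bound.* For any $\nu$ and any past, start the blocks with the first whole post-change cycle. After $m$ blocks, $\sum_yR(y)\ge\exp\sum_{j\le m}B_j^-$. By the second moment bound, the variables $\min(B_j^-,d/\epsilon)$ have conditional means at least $(1-O(\epsilon)-o(1))d$.

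Let $m^*$ be the first time their sum reaches $\log\beta$. Optional stopping gives

$$
\mathsf Em^*\le\frac{\log\beta+d/\epsilon}{(1-O(\epsilon)-o(1))\,d}.
$$

Since $(\tau_\beta-\nu)^+\le T+nTm^*$, letting $\epsilon\to0$ finishes the proof. ∎

**Proof of Theorem 3.1.** By (3) and (4), the average $\bar D_n=T^{-1}\sum_sD_n(s)$ is subadditive. So $\bar D_n/n$ has a limit $J$. The same identities give

$$
D_{k+n}(s)\ge\sum_yw_k(y-s)D_n(y)-\log T\ge T\min_yw_k(y)\,\bar D_n-\log T.
$$

Since $Tw_k(y)\to1$, we have $\liminf_n D_n(s)/n\ge J$ for every $s$. The average of these $T$ sequences tends to $J$, so each of them does.

Jensen's inequality gives $\mathsf E_\infty(Z_n^s)^2\le(\max_y\mathsf E_\infty\Lambda_1(y)^2)^n$. Now apply Lemma 2 with $n=\lceil\sqrt{\log\beta}\,\rceil$ and $d=nJ$. ∎

**Proof of Theorem 4.1.**

*Step 1: an invariant measure.* Dividing by the scales, we may take them all to be one. Then $\Lambda_k(i)=a/X_{(k-1)T+i}$. Given a prior $z_0=\pi_0$, the unnormalized posterior satisfies

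$$
z_k(i)=\Lambda_k(i)\big(qz_{k-1}(i)+pz_{k-1}(i-1)\big). \tag{5}
$$

Write $|z|=\sum_iz_i$, $|z^{-1}|=\sum_i1/z_i$ and $m_i=qz_i+pz_{i-1}$. Let $\lambda(dz)=\prod_idz_i/z_i$. Under $\mathsf P_\infty$, the chain (5) has the transition density

$$
P(z,z')=\prod_i\frac{(am_i/z_i')^{a+1}e^{-am_i/z_i'}}{\Gamma(a+1)}
$$

with respect to $\lambda$. The likelihood ratio of $k$ cycles is $|z_k|$. So after the change, the transition density is $\tilde P(z,z')=P(z,z')|z'|/|z|$. Set

$$
\rho(z)=|z|\,|z^{-1}|\prod_i(z_i/m_i)^{a+1},\qquad b_i=\frac q{z_i'}+\frac p{z_{i+1}'}.
$$

Since $\sum_im_i/z_i'=\sum_ib_iz_i$, we have

$$
\begin{aligned}
\int\rho(z)\tilde P(z,z')\lambda(dz)
&=|z'|\int\Big(\sum_j\frac1{z_j}\Big)\prod_i\frac{(az_i/z_i')^{a+1}e^{-ab_iz_i}}{\Gamma(a+1)}\,\lambda(dz)\\
&=|z'|\Big(\sum_jb_j\Big)\prod_i(z_i'b_i)^{-(a+1)}\ =\ \rho(z').
\end{aligned}
$$

The last equality uses $\sum_jb_j=|z'^{-1}|$ and $z_i'b_i=m_{i+1}'/z_{i+1}'$.

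Put $y_i=\log(z_{i-1}/z_i)$, so that $\sum_iy_i=0$, and put $u=\log z_T$. Then $\lambda=du\,dy$ with $dy=dy_1\cdots dy_{T-1}$. The function $\rho$ depends only on $y$, and $\tilde P$ depends on $u,u'$ only through $u'-u$. Integrating $\tilde P$ over $u$ is therefore the same as integrating it over $u'$. Hence $\rho\,dy$ is invariant for the chain of ratios.

In terms of $\pi=z/|z|$, we have $dy=d\pi_1\cdots d\pi_{T-1}/\prod_i\pi_i$. This proves (i), once we show that the mass $\mathcal M(a)=\int\rho\,dy$ is finite.

*Step 2: the mass.* Let $c(a)=p^{-pa}q^{-qa}\Gamma(pa)\Gamma(qa)/\Gamma(a)$. Define on the real line

$$
h(y)=\frac{e^{pay}}{c(a)(q+pe^y)^a},\qquad h_j(y)=\frac{e^{jy}h(y)}{q+pe^y}\quad(j=0,1).
$$

Under the substitution $B=pe^y/(q+pe^y)$, these become the laws $\mathrm{Beta}(pa,qa)$ and $\mathrm{Beta}(pa+j,qa+1-j)$. They have exponential tails and satisfy

$$
h=qh_0+ph_1,\qquad h'=pqa\,(h_0-h_1). \tag{6}
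$$

Let $\gamma_k=(h_1^{*k}*h_0^{*(T-k)})(0)$. Since $h_1=e^yh_0$, we have $\gamma_T=\gamma_0$. Expand

$$
|z|\,|z^{-1}|=\sum_i\sum_{k=0}^{T-1}e^{y_i+y_{i-1}+\dots+y_{i-k+1}},
$$

and multiply $\rho$ by $e^{pa\sum y_i}=1$. This gives $\mathcal M(a)=Tc(a)^T\sum_{k<T}\gamma_k$, which is finite for all $a>0$. The same expansion shows that each $y_i$ is integrable under $\rho\,dy$.

The likelihood ratio of $h_1^{\otimes T}$ to $h_0^{\otimes T}$ is $e^{\sum y_i}$. Hence $A_T=\int_0^\infty(h_1^{*T}-h_0^{*T})$. Telescoping the difference and using (6),

$$
A_T=\frac1{pqa}\sum_{k<T}\big(h*h_1^{*k}*h_0^{*(T-1-k)}\big)(0)
=\frac1{pqa}\sum_{k<T}(p\gamma_{k+1}+q\gamma_k)=\frac1{pqa}\sum_{k<T}\gamma_k.
$$

Therefore

$$
\mathcal M(a)=Tpq\,a\,c(a)^TA_T(a). \tag{7}
$$

*Step 3: the rate.* Draw $\pi_0$ from the stationary law, and draw $S_0$ from $\pi_0$. By (3) and Theorem 3.1, $\mathsf E\log|z_n|=\mathsf ED_n(\pi_0)=nJ+o(n)$.

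For each $i$ we have $\log|z_n|=\log z_n(i)-\log\pi_n(i)$, and the last term is stationary and integrable. Average over $i$ and use (5) to get

$$
J=\frac1T\sum_i\mathsf E\log\Lambda_1(i)+\frac1T\,\mathsf E\sum_i\log(q+pe^{y_i}).
$$

Exactly one slot has shape $a$, so the first term is $\log a-\psi(a+1)+1/(Ta)$.

The mass $\mathcal M(a)$ is a Laplace transform in $a$, so it may be differentiated under the integral. The second term therefore equals $-(\log\mathcal M)'(a)/T$. Now insert (7), the relation $\psi(a+1)=\psi(a)+1/a$, and

$$
(\log c)'(a)=p\psi(pa)+q\psi(qa)-\psi(a)-p\log p-q\log q.
$$

This gives (2).

*Step 4: part (iii).* With $B_i$ i.i.d. $\mathrm{Beta}(pa,qa)$,

$$
A_T=\tfrac12\,\mathsf E\Big|\prod_i\frac{B_i}p-\prod_i\frac{1-B_i}q\Big|. \tag{8}
$$

The integrand is convex in each $B_i$. For $a<a'$, the two beta laws have the same mean, and the log ratio of the second density to the first is concave. The densities thus cross twice, and the second law is smaller in convex order. By (8), $A_T'\le0$.

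The two product laws defining $A_T$ have Fisher information $O(T)$ in $a$. By the Cauchy–Schwarz inequality, $|A_T'|=O(\sqrt T)$. Since $A_T\ge A_1>0$, the last term of (2) vanishes as $T\to\infty$. ∎

From now on, write

$$
\ell=\sigma^2/\chi^2,\qquad N=\sigma^2/\chi^4,\qquad L=T/\ell.
$$

Then $NJ^*=\frac1{12}+\frac1{2L\Phi(L)}$. In the gamma model, $\chi^2=1/(a-1)$ and $\mathsf E_\infty\xi_1(s)^4/\chi^4\to3$ as $a\to\infty$. So (A1)–(A3) hold there with a fixed $K$ for all large $a$.

**Lemma 3.** *In the gamma model with $p=1/2$, let $a\to\infty$ and $L\to L_\infty\in(0,\infty)$. Then $J/J^*\to1$.*

*Proof.* Put $b=a/2$, so that $T/b\to\alpha:=L_\infty/2$. We have $h_0(y)=h_1(-y)$, and $h_1$ has characteristic function $(1+it/b)|\Gamma(b+it)/\Gamma(b)|^2$. Fourier inversion and the product formula for $\Gamma$ give

$$
A_T=\frac2\pi\int_0^\infty\Big|\frac{\Gamma(b+it)}{\Gamma(b)}\Big|^{2T}\operatorname{Im}\big[(1+it/b)^T\big]\frac{dt}t=\frac2\pi\int_0^\infty e^{-U}\sin\Theta\,\frac{dt}t, \tag{9}
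$$

where

$$
U=\frac T2\log\Big(1+\frac{t^2}{b^2}\Big)+T\sum_{j\ge1}\log\Big(1+\frac{t^2}{(b+j)^2}\Big),\qquad\Theta=T\arctan\frac tb.
$$

Both $U$ and $-b\,\partial_bU$ tend to $\alpha t^2$ and are $O(t^2)$. Both $\Theta$ and $-b\,\partial_b\Theta$ tend to $\alpha t$ and are $O(t)$. For large $b$ and some $c>0$,

$$
e^{-U}\le\big(1+t^2/(4b^2)\big)^{-T\lfloor b\rfloor}\le(1+ct^2)^{-2}.
$$

Dominated convergence gives $A_T\to F(\alpha)$ and $-aA_T'(a)\to\alpha F'(\alpha)$, where

$$
F(\alpha)=\frac2\pi\int_0^\infty e^{-\alpha t^2}\sin(\alpha t)\frac{dt}t=\operatorname{erf}(\sqrt\alpha/2).
$$

Completing the square in $\Phi$ shows that $\alpha F'(\alpha)/F(\alpha)=1/(2\Phi(2\alpha))$. So the last term of (2), with its sign, is asymptotic to $\chi^2/(2T\Phi(L))$. The first two terms sum to $\eta(b)\sim1/(3a^2)\sim\chi^4/(12\sigma^2)$. ∎

**Proof of Theorem 5.1.** The main claim is that, uniformly in $s$,

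$$
D_n(s)\sim nJ^*\quad\text{whenever } nJ^*\to\infty. \tag{10}
$$

We show that the scaled rate depends only on the limit of $L$, and then read off its value from the gamma model.

By passing to subsequences, assume $L\to L_\infty\in[0,\infty]$. Condition (A1) forces $\sigma\le K$, so $\chi\to0$ and $\ell,N\to\infty$. Treating $L\le1$ and $L\ge1$ separately gives $J^*\ge\chi^2/(12T)$. Constants $C$ below depend only on $K$ and $L_\infty$.

*Step 1: second moments.* By Parseval's identity and (A1),

$$
\|w_k\|_2^2-\frac1T=\Big\|w_k-\frac1T\Big\|_2^2\le\frac2T\sum_{j\ge1}e^{-8\pi^2k\sigma^2j^2/(KT^2)}.
$$

It follows that

$$
\|w_k\|_2^2\le\frac1T+\frac C{\sigma\sqrt k},\qquad\chi^2\sum_{k\ge1}\Big\|w_k-\frac1T\Big\|_2^2\le CL. \tag{11}
$$

Expanding $\Lambda=1+\xi$ gives $Z_n^s=1+\sum_{r\ge1}Z_{n,r}$, where, with $k_0=0$ and $y_0=s$,

$$
Z_{n,r}=\sum_{0<k_1<\dots<k_r\le n}\ \sum_{y_1,\dots,y_r}\ \prod_{j=1}^rw_{k_j-k_{j-1}}(y_j-y_{j-1})\,\xi_{k_j}(y_j).
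$$

Terms with different sets of times are orthogonal under $\mathsf P_\infty$. By (A3), $V$ has operator norm at most $K\chi^2$. Thus

$$
\mathsf E_\infty Z_{n,r}^2\le(K\chi^2)^r\sum_{0<k_1<\dots<k_r\le n}\ \prod_j\|w_{k_j-k_{j-1}}\|_2^2. \tag{12}
$$

By (11), $\sum_ke^{-\theta k}\|w_k\|_2^2\le1/(T\theta)+C/(\sigma\sqrt\theta)$. Take $\theta=C_0J^*$, with $C_0$ depending only on $K$ and so large that this sum is at most $1/(2K\chi^2)$. Then

$$
\mathsf E_\infty Z_{n,r}^2\le2^{-r}e^{\theta n},\qquad\mathsf E_\infty(Z_n^s)^2\le2e^{\theta n}. \tag{13}
$$

Expand $Z_k^s(y)$ in the same way, keeping its last factor $\Lambda_k(y)$ intact. Each term now contains one more kernel $w$, so

$$
\sum_{k\ge1}e^{-\theta k}\sum_y\mathsf E_\infty Z_k^s(y)^2\le(1+K\chi^2)\sum_{r\ge0}\frac{(K\chi^2)^r}{(2K\chi^2)^{r+1}}\le\frac C{\chi^2}. \tag{14}
$$

*Step 2: the case $L_\infty=0$.* Let $n_0=\lceil\sqrt L\,T/\chi^2\rceil$ and $v=n_0\chi^2/T$. Then $\sqrt L\le v\to0$. Put $G=T^{-1}\sum_{k\le n_0}\sum_y\xi_k(y)$. Conditions (A2) and (A3) give $\mathsf E_\infty G^2=v$ and $\mathsf E_\infty G^4\le Cv^2$.

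By (11), (12) and averaging over $s$, every $\mu$ satisfies

$$
\mathsf E_\infty(Z_{n_0}^\mu-1-G)^2\le CL+\sum_{r\ge2}(Cv)^r=O(v^2).
$$

So $(Z_{n_0}^\mu-1)^2/v$ is uniformly integrable with mean tending to one, while $Z_{n_0}^\mu\to1$ in probability. Hence $D_{n_0}(\mu)=\mathsf E_\infty\phi(Z_{n_0}^\mu-1)\sim v/2$, uniformly in $\mu$.

By (4), $D_{mn_0}(s)\sim mv/2$, uniformly in $m$ and $s$. Since $J^*\sim\chi^2/(2T)$ in this case, monotonicity in $n$ gives (10).

In Steps 3–6, assume $L_\infty>0$. Then $NJ^*$ is bounded above and below, and $\theta N\le C$.

*Step 3: a finite horizon.* Fix $t>0$ and let $n=\lceil tN\rceil$. We show that $D_n(s)\to u(t)$ uniformly in $s$, where $u(t)$ depends only on $t$ and $L_\infty$. The method is the chaos expansion of [20], [21]. Let $s$ vary arbitrarily along the sequence.

Let $x(k,y)\in[-L/2,L/2)$ be congruent to $(y-s-k\mathsf E\Delta)/\ell$ modulo $L$. To $(k,y)$ attach the cell

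$$
\big((k-1)/N,\ k/N\big]\times\big[x(k,y),\ x(k,y)+1/\ell\big).
$$

These cells are disjoint and have area $1/(N\ell)=\chi^2/\ell^2$. For $F\in L^2(\mathbb R^{2r})$, let $\bar F$ denote its averages over products of cells. Put

$$
I_r(F)=\ell^{-r}\sum_{k_1<\dots<k_r}\sum_{y_1,\dots,y_r}\bar F(k_1,y_1,\dots,k_r,y_r)\prod_j\xi_{k_j}(y_j).
$$

As in (12),

$$
\mathsf E_\infty I_r(F)^2\le K^r\|F\|_2^2. \tag{15}
$$

Let $F$ be a linear combination of indicators of compact rectangles in the strip $\Omega=(0,\infty)\times(-L_\infty/2,L_\infty/2)$. Then $I_1(F)$ is a sum of $O(N)$ independent centered terms, one per cycle. By (A3), each has fourth moment $O(\chi^4/\ell^2)=O(N^{-2})$.

For each $k$, the function $\bar F(k,\cdot)$ is constant within distance $K$ of all but $O(1)$ sites. By (A2), the $k$th term has variance $\chi^2\ell^{-2}(\sum_y\bar F(k,y)^2+O(1))$. These variances sum to $\|F\|_2^2+o(1)$. Lyapunov's theorem shows that such variables $I_1(F)$ converge jointly to integrals against white noise on $\Omega$.

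Next let $F$ be the indicator of a product of $r$ rectangles whose time intervals are disjoint and ordered. Eventually $I_r(F)$ is the product of the $r$ linear forms, so it converges to the iterated white noise integral. These indicators span a dense subspace of $L^2$ on the time-ordered part of $\Omega^r$. By (15), the joint convergence extends to that whole space.

Now $Z_{n,r}=I_r(F_r)$, where $F_r$ equals $\prod_j\ell\,w_{k_j-k_{j-1}}(y_j-y_{j-1})$ on products of cells with $k_1<\dots<k_r\le n$, and vanishes elsewhere. Let $\varphi$ be the characteristic function of $\Delta-\mathsf E\Delta$. Then

$$
\ell\,w_k(y)=\frac1L\sum_{\omega\in(2\pi/L)\mathbb Z\,\cap\,(-\pi\ell,\pi\ell]}\varphi(\omega/\ell)^k\,e^{-i\omega(y-k\mathsf E\Delta)/\ell}.
$$

Suppose $k/N\to t'>0$. By (A1), $\varphi(\omega/\ell)^k\to e^{-t'\omega^2/2}$ locally uniformly, with the bound $e^{-k\omega^2/(KN)}$.

Let $\mathcal H_{t'}$ be the Brownian transition density on the circle of length $L_\infty$, or on the line if $L_\infty=\infty$. The Fourier formula shows that, almost everywhere,

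$$
F_r\ \to\ \mathbf 1_{\Omega^r}\,\mathbf 1\{t_1<\dots<t_r<t\}\prod_j\mathcal H_{t_j-t_{j-1}}(x_j-x_{j-1}),\qquad t_0=x_0=0.
$$

Parseval's identity likewise gives $\ell\|w_k\|_2^2\to\|\mathcal H_{t'}\|_2^2$. By (11), $\ell\|w_k\|_2^2\le C(1+\sqrt{N/k})$. Dominated convergence in the time increments then shows that the norm of $F_r$ converges to the norm of its limit. So $F_r$ converges in $L^2$.

By (15) and the tail bound (13), $Z_n^s$ converges in law to a variable that depends only on $t$ and $L_\infty$. It is bounded in $L^2$, so $\mathsf E_\infty[Z_n^s\log Z_n^s]$ converges too. This defines $u(t)$.

*Step 4: knowing the phase to within $\ell$ is enough.* Let $\mu$ be the image in $\mathbb Z_T$ of a law on an interval of length $\ell$. We claim that for every $n$,

$$
D_n(\mu)\ge\min_sD_n(s)-C. \tag{16}
$$

Put $e_k=\sum_s\mu(s)\sum_y\mathsf E_\infty Z_k^s(y)^2$. By (14) and $\theta N\le C$, some $k\le N$ has $e_k\le C/(N\chi^2)=C/\ell$. For this $k$,

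$$
\begin{aligned}
\mathcal I(S_0;X_1,\dots,X_{nT})&\le\mathcal I(S_0;X_1,\dots,X_{kT},S_k)\\
&\le\mathsf E\log Z_k^{S_0}(S_k)+H(S_k)\ \le\ \log e_k+H(S_k).
\end{aligned}
$$

The first inequality is the Markov property. The second bounds mutual information by the mean divergence from a reference law, here $\mathsf P_\infty$ times the law of $S_k$. The third is Jensen's inequality.

An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Before reduction modulo $T$, $S_k$ has variance at most $\ell^2+N\sigma^2=2\ell^2$. Hence $H(S_k)\le\log(C\ell)$, and the mutual information is at most $C$. Now (3) gives (16).

*Step 5: long horizons.* We use a coarse version of Birch's bounds [22]. Fix $t\ge1$ and $n=\lceil tN\rceil$. Start the phase at $s$, and let $X=(X^{(1)},\dots,X^{(m)})$ consist of $m$ blocks of $n$ cycles.

Using the walk on $\mathbb Z$, put $Y_j=\lfloor S_{jn}/\ell\rfloor$ and $Y=(Y_0,\dots,Y_{m-1})$. The first entry is constant, and each increment has variance at most $Ct$. So $H(Y)\le m(C+\log t)$.

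Since $\mathsf P_\infty$ is a product over blocks and divergence is convex,

$$
D_{mn}(s)=\mathsf E\,D(\mathsf P_{X|Y}\,\|\,\mathsf P_\infty)-\mathcal I(X;Y)\ \ge\ \sum_{j=1}^m\mathsf E\,D(\mathsf P_{X^{(j)}|Y_{j-1}}\,\|\,\mathsf P_\infty)-H(Y).
$$

Given $Y_{j-1}$, the entering phase of block $j$ lies in an interval of length $\ell$, so (16) applies to each term. An upper bound follows from (3) and (4). Together they give

$$
m\Big(\min_yD_n(y)-C-\log t\Big)\le D_{mn}(s)\le m\max_yD_n(y),
$$

with $C$ independent of $t$ and $m$.

Suppose $n'/N\to\infty$. By Step 3 and monotonicity, every limit point of $ND_{n'}(s)/n'$ lies in

$$
\Big[\frac{u(t)-C-\log t}t,\ \frac{u(t)}t\Big].
$$

The length of this interval vanishes as $t\to\infty$. Hence $\kappa(L_\infty)=\lim_{t\to\infty}u(t)/t$ exists, and $ND_{n'}(s)/n'\to\kappa(L_\infty)$ uniformly in $s$. Taking $n'$ large enough for each model shows also that $NJ\to\kappa(L_\infty)$.

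*Step 6: the value of the limit.* The function $\kappa$ is the same for all sequences of models, so we may compute it in the gamma model. For finite $L_\infty$, Lemma 3 gives

$$
\kappa(L_\infty)=\frac1{12}+\frac1{2L_\infty\Phi(L_\infty)}.
$$

A diagonal choice in Lemma 3 produces gamma models with $a\to\infty$, $L\to\infty$ and $NJ\to1/12$. So $\kappa(\infty)=1/12$. This completes the proof of (10).

*Step 7: conclusion.* Taking $n$ large enough for each model in (10) gives $J/J^*\to1$. For the delay, put

$$
d=\big(\log\beta\cdot\log(T/\chi^2)\big)^{1/2},\qquad n=\lceil d/J^*\rceil.
$$

The first two hypotheses of Lemma 2 follow from (10) and (13). The last two follow from $1/J^*\le12T/\chi^2$ and $\log(T/\chi^2)=o(\log\beta)$. Hence $\mathcal D(\beta)\sim T\log\beta/J^*$. ∎

**Proof of Theorem 5.2.** Put $a=1+\chi^{-2}$. The given model and the gamma model have the same walk and the same covariance $V=\chi^2\,\mathrm{Id}$. For small $\chi$, both satisfy (A1)–(A3) with a fixed constant. By passing to subsequences, we may assume that $\ell\to\infty$ or that $\ell$ is bounded. In the first case, apply Theorem 5.1 to both models.

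In the second case we use Lindeberg's replacement method. Under $\mathsf P_\infty$, replace the vectors $\Lambda_k$ by their gamma versions, one cycle at a time. Given all the other cycles,

$$
Z_n^s=W\Big(1+\sum_ym_y\xi_k(y)\Big),
$$

where $m$ is a probability vector and $W\ge0$ has mean one. The conditional mean of $Z_n^s\log Z_n^s$ is therefore

$$
W\log W+W\,\mathsf E_\infty\phi\Big(\sum_ym_y\xi_k(y)\Big)=W\log W+W\Big(\frac{\chi^2}2\sum_ym_y^2+O(\chi^3)\Big).
$$

Each replacement thus changes $D_n(s)$ by $O(\chi^3)$, and so $|J-J_\Gamma|=O(\chi^3)$.

Since $\ell$ is bounded, so is $x=a\min(p,q)$. The function $x\eta(x)$ is positive and continuous, with limit $1/2$ at zero. Theorem 4.1(iii) gives $J_\Gamma\ge x\eta(x)/a\ge c\chi^2$ for some $c>0$. Hence $J/J_\Gamma\to1$. ∎

## References

[1] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

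[2] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.

[3] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] T. Banerjee, P. Gurram, and G. Whipps, "Quickest detection of deviations from periodic statistical behavior," arXiv:1810.12760, 2018.

[5] T. Banerjee, P. Gurram, and G. Whipps, "A Bayesian theory of change detection in statistically periodic random processes," arXiv:1904.03530, 2019.

[6] Y. Oleyaeimotlagh, T. Banerjee, A. Taha, and E. John, "Quickest change detection in statistically periodic processes with unknown post-change distribution," arXiv:2303.02826, 2023.

[7] J. Antoni and R. B. Randall, "A stochastic model for simulation and diagnostics of rolling element bearings with localized faults," *J. Vib. Acoust.*, vol. 125, 2003.

[8] C.-D. Fuh, "SPRT and CUSUM in hidden Markov models," *Ann. Statist.*, vol. 31, 2003.

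[9] D. Blackwell, "The entropy of functions of finite-state Markov chains," *Trans. First Prague Conf. Information Theory*, 1957.

[10] C.-D. Fuh and Y. Mei, "Quickest change detection and Kullback–Leibler divergence for two-state hidden Markov models," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[11] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

[12] S. W. P. Kim and A. Lamacraft, "The planted directed polymer: inferring a random walk from noisy images," arXiv:2404.07263, 2024.

[13] F. Gerbino, G. Giachetti, P. Le Doussal, and A. De Luca, "Bayesian monitoring of a diffusive particle in one dimension," arXiv:2609.28655, 2026.

[14] T. Seppäläinen, "Scaling for a one-dimensional directed polymer with boundary conditions," *Ann. Probab.*, vol. 40, 2012.

[15] I. Corwin, Y. Gu, and E. Sorensen, "Periodic Pitman transforms and jointly invariant measures," arXiv:2409.03613, 2024.

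[16] É. Brunet and B. Derrida, "Probability distribution of the free energy of a directed polymer in a random medium," *Phys. Rev. E*, vol. 61, 2000.

[17] M. Nakashima, "Free energy of directed polymers in random environment in 1+1-dimension at high temperature," *Electron. J. Probab.*, vol. 24, 2019.

[18] M. Kardar, "Replica Bethe ansatz studies of two-dimensional interfaces with quenched random impurities," *Nucl. Phys. B*, vol. 290, 1987.

[19] S. Das and L.-C. Tsai, "Fractional moments of the stochastic heat equation," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 57, 2021.

[20] T. Alberts, K. Khanin, and J. Quastel, "The intermediate disorder regime for directed polymers in dimension 1+1," *Ann. Probab.*, vol. 42, 2014.

[21] F. Caravenna, R. Sun, and N. Zygouras, "Polynomial chaos and scaling limits of disordered systems," *J. Eur. Math. Soc.*, vol. 19, 2017.

[22] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.*, vol. 33, 1962.
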